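# Superlinearly Convergent Methods for Monotone Variational Inequality Problems with Inequality Constraints under Semidifferentiability and an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superlinear convergence for variational inequality problems is usually obtained by Newton-type methods, whose analysis requires smooth or semismooth data. We show that, for monotone problems with convex inequality constraints, a one-sided first order expansion of the mapping and the constraint gradients at the solution can replace this requirement. Our first method uses only values of the mapping, the constraints and their gradients. It converges from any starting point whenever a Karush–Kuhn–Tucker (KKT) point exists. If the expansion and a local error bound hold at the limit, the convergence is superlinear, with a fixed number of evaluations per iteration in the end, even when solutions are not isolated. For strongly monotone problems that satisfy Slater's condition and have such an expansion, a second method converges superlinearly in the primal variables, eventually with one evaluation and one quadratic program per iteration. When the remainder in the expansion has order $1+\alpha$ with $\alpha>0$, it needs $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations to reach accuracy $\varepsilon$. No deterministic method has a better dependence on $\varepsilon$ on this class, even if it is also given Jacobians.

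# 1 Introduction

We study the problem of finding a point $x^*\in S$ with

$$\langle F(x^*),x-x^*\rangle\ge 0\quad\text{for all } x\in S, \tag{1}$$

where $F:R^n\to R^n$ is continuous and monotone. The feasible set is

$$S=\{x\in R^n\mid c_i(x)\le 0,\ i=1,\dots,m\}, \tag{2}$$

with convex, continuously differentiable functions $c_i:R^n\to R$. These assumptions are in force throughout.

Taji and Fukushima [20] gave a Newton method for (1) in which the constraints are linearized along with $F$, so that every iteration is a finite computation. They assume that $F$ is $C^1$ and strongly monotone, that the $c_i$ are $C^2$, and that Slater's condition holds. Their global convergence theorem also requires bounded iterates and suitable parameters. Their superlinear convergence theorem further requires linear independence of the active constraint gradients, strict complementarity and eventual acceptance of the unit step.

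Much weaker regularity conditions have since proved sufficient. Fernández and Solodov [3] obtained local superlinear convergence of a stabilized Newton method under a second order condition and no constraint qualification, and Fernández [2] gave a quasi-Newton version. Fischer [4] treated nonisolated solutions under a local error bound. For monotone equations, fast local convergence was combined with global convergence in [19, 23]. Recently, Lee and Wright [13] showed that a uniformly continuous Jacobian suffices under an error bound. They also treat certain Hölderian error bounds for smoother data, which we do not consider.

Differentiability has been harder to relax. The standard substitute is semismoothness [16, 10, 5], which requires generalized derivatives *near* the solution to reproduce the directional derivative *at* the solution. Newton's method needs some condition of this kind: Kummer [12] constructed a Lipschitz, strongly monotone function of one variable on which it cycles from points arbitrarily close to the zero. The known secant and quasi-Newton results for nonsmooth equations use differentiability at the solution [8], or semismoothness together with additional structure [15].

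In this paper we assume only that $F$ and $\nabla c_i$ are *semidifferentiable at the solution*. For locally Lipschitz mappings, this just means that the one-sided directional derivatives exist at that point. We prove the following.

* If a KKT point exists, Algorithm 1 converges to one from any starting point. Under semidifferentiability and a local error bound at the limit, the primal-dual iterates converge superlinearly, eventually with $n+m+1$ evaluations per iteration (Theorems 4.1 and 4.2). No constraint qualification is needed, and solutions need not be isolated.
* Under strong monotonicity, Slater's condition and semidifferentiability, the primal iterates of Algorithm 2 converge globally and superlinearly, eventually with one evaluation and one quadratic program per iteration (Theorem 5.1). A different algorithm thus attains the conclusions of [20, Theorems 4.2 and 4.3] without any of their other hypotheses.
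* Neither local hypothesis of Theorem 4.2 can be omitted. The explicit rate that Theorem 5.1 gives for remainders of order $1+\alpha$ has the optimal dependence on the accuracy among deterministic methods (Section 6).

We know of no earlier method that converges superlinearly under so weak a differentiability assumption, even for strongly monotone equations.

Both methods rest on the fact that a semidifferentiable problem looks nearly the same at all small scales around the solution. A step that was right at an earlier iterate can therefore be rescaled and used again, and compactness guarantees that a suitable earlier iterate eventually exists. Extrapolation from stored iterates goes back at least to Anderson [1], and the compactness argument is familiar from nearest neighbor estimation [11]. For globalization we use the projection method of [9, 19] and a safeguard in the spirit of [22].

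# 2 Preliminaries

We write $c=(c_1,\dots,c_m)$, and $\nabla c(x)$ is the matrix with columns $\nabla c_i(x)$. An *evaluation* is the computation of $F$, $c$ and $\nabla c$ at one point. Superlinear convergence always means Q-superlinear convergence. The letter $C$ denotes constants that may depend on the problem and the starting point, and may change from line to line.

The mapping $F$ is *strongly monotone* if $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for some $\mu>0$ and all $x,x'$. It is *monotone* if this holds with $\mu=0$.

A mapping $G$ is *semidifferentiable* at $z$ if there is a continuous, positively homogeneous mapping $G'(z;\cdot)$ such that

$$G(z+h)=G(z)+G'(z;h)+o(\|h\|). \tag{3}$$

This implies $G(z+h)-G(z)=O(\|h\|)$, and it is preserved by sums, products and compositions. For locally Lipschitz $G$ it is equivalent to directional differentiability at $z$ [18]. Since $G'(z;\cdot)$ is a pointwise limit of difference quotients, it inherits monotonicity and strong monotonicity from $G$. We say that *the data are semidifferentiable at $x^*$* if $F$ and all $\nabla c_i$ are.

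Let $Z$ be the set of KKT points, that is, of pairs $(x,y)$ with

$$F(x)+\nabla c(x)y=0,\qquad y\ge0,\quad c(x)\le0,\quad\langle y,c(x)\rangle=0. \tag{4}$$

If $(x,y)\in Z$, then $x$ solves (1). Under *Slater's condition*, which asks for an $\hat x$ with $c_i(\hat x)<0$ for all $i$, every solution has a multiplier $y$. If $F$ is strongly monotone and $S\neq\emptyset$, then (1) has exactly one solution. See [6] for these facts.

Given a solution $x^*$ and an index set $I$, let $\Pi_I$ be the orthogonal projector onto $\{v\mid\langle\nabla c_i(x^*),v\rangle=0,\ i\in I\}$. Whether or not these gradients are independent,

$$\|v-\Pi_Iv\|\le C\sum_{i\in I}|\langle\nabla c_i(x^*),v\rangle|\quad\text{for all } v. \tag{5}$$

The following lemma will let us dispense with any invertibility of the derivative.

**Lemma 2.1** *Let $H:R^N\to R^N$ be continuous, monotone and positively homogeneous. Then every set $H^{-1}(v)$ is convex. If $v\neq0$, the affine hull of $H^{-1}(v)$ contains no zero of $H$.*

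**Proof.** We first show that $H$ is affine on any segment $[p,q]$ with $\langle H(p)-H(q),p-q\rangle=0$. Let $\theta\in[0,1]$, $s=\theta p+(1-\theta)q$ and $\bar v=\theta H(p)+(1-\theta)H(q)$. For any $w$ and $t>0$,

$$\begin{aligned}0&\le\theta\langle H(s+tw)-H(p),s+tw-p\rangle+(1-\theta)\langle H(s+tw)-H(q),s+tw-q\rangle\\&=t\langle H(s+tw)-\bar v,w\rangle+\theta(1-\theta)\langle H(p)-H(q),p-q\rangle.\end{aligned}$$

The last term vanishes. Dividing by $t$ and letting $t\downarrow0$ gives $\langle H(s)-\bar v,w\rangle\ge0$ for all $w$, so $H(s)=\bar v$. In particular, $H^{-1}(v)$ is convex.

Now suppose that $H(q)=0$ for some $q$ in the affine hull of $H^{-1}(v)$. Take $p$ in the relative interior of $H^{-1}(v)$ and put $w=q-p$. Then $H(p\pm\epsilon w)=v$ for some $\epsilon\in(0,1)$. For $t>1$, homogeneity and monotonicity at the points $t(p\pm\epsilon w)$ and $p$ give

$$(t-1)\langle v,(t-1)p\pm t\epsilon w\rangle\ge0.$$

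Dividing by $t-1$ and letting $t\downarrow1$ gives $\langle v,w\rangle=0$. By the first part, $H$ is affine on $[p,q]$. Hence $v=H(p+\epsilon w)=(1-\epsilon)v$, and so $v=0$. □

# 3 A residual mapping

Put $N=n+m$. For $z=(x,y)\in R^N$ define

$$\Phi(z)=\begin{pmatrix}F(x)+\nabla c(x)\lambda\\ y-\lambda\end{pmatrix},\qquad\lambda=\max(0,y+c(x)), \tag{6}$$

with the maximum taken componentwise. When $F$ is a gradient, this is the saddle point operator of Rockafellar's augmented Lagrangian [17].

**Proposition 3.1** *The mapping $\Phi$ is continuous and monotone, and $\Phi^{-1}(0)=Z$. If the data are semidifferentiable at $x^*$, then $\Phi$ is semidifferentiable at every point $(x^*,y)$.*

**Proof.** Let $\Delta$ denote the difference of a quantity between two points. Monotonicity of $F$, convexity of the $c_i$ and nonnegativity of $\lambda$ give

$$\langle\Delta\Phi,\Delta z\rangle\ge\langle\Delta\lambda,\Delta c\rangle+\langle\Delta y-\Delta\lambda,\Delta y\rangle.$$

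Since $\lambda$ is the projection of $y+c(x)$ onto the nonnegative orthant, $\langle\Delta\lambda,\Delta y+\Delta c\rangle\ge\|\Delta\lambda\|^2$. The right-hand side above is therefore at least $\|\Delta y-\Delta\lambda\|^2$.

The equation $y=\lambda$ is equivalent to the last three conditions in (4), so $\Phi^{-1}(0)=Z$. Continuity and semidifferentiability follow by composition. □

We say that the *error bound* holds at $z^*\in Z$ if, for some $\kappa>0$,

$$\operatorname{dist}(z,Z)\le\kappa\|\Phi(z)\|\quad\text{for all } z\text{ near } z^*. \tag{7}$$

Because $y-\lambda=\min(y,-c(x))$, this is equivalent to the usual error bound in terms of the residual $(F(x)+\nabla c(x)y,\ \min(y,-c(x)))$. The next result is well known for smooth data.

**Proposition 3.2** *Let $F$ be strongly monotone, let $z^*=(x^*,y^*)\in Z$, and let the data be semidifferentiable at $x^*$. Then (7) holds.*

**Proof.** Let $z=(x,y)$ be near $z^*$, and put $e=x-x^*$ and $I=\{i\mid\lambda_i>0\}$. Then $I$ contains the support of $y^*$, and $c_i(x^*)=0$ for $i\in I$. The vector

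$$w=F(x)-F(x^*)+(\nabla c(x)-\nabla c(x^*))\lambda$$

satisfies $\|w\|\le C\|e\|$ and $\langle w,e\rangle\ge\mu\|e\|^2$.

The first block of $\Phi(z)$ equals $w+\nabla c(x^*)(\lambda-y^*)$, so $\|\Pi_Iw\|\le\|\Phi(z)\|$. For $i\in I$, the $i$th entry of the second block is $-c_i(x)=-\langle\nabla c_i(x^*),e\rangle+o(\|e\|)$. By (5),

$$\mu\|e\|^2\le\langle\Pi_Iw,e\rangle+\langle w,e-\Pi_Ie\rangle\le C\|e\|\,\|\Phi(z)\|+o(\|e\|^2).$$

Thus $\|e\|\le C\|\Phi(z)\|$, and consequently $\|F(x^*)+\nabla c(x^*)\lambda\|\le C\|\Phi(z)\|$.

The vector $\lambda$ is nonnegative and vanishes on the constraints inactive at $x^*$. By Hoffman's theorem [7], the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. So $\lambda$ lies within $C\|\Phi(z)\|$ of the multiplier set of $x^*$. Since $\|y-\lambda\|\le\|\Phi(z)\|$, (7) follows. □

We shall use the following *projection method* [9, 19]. At a point $p$ with $f=\Phi(p)\ne0$, take the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which $g=\Phi(p-tf)$ satisfies $\langle g,f\rangle\ge\frac12\|f\|^2$, and move to

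$$p^+=p-\frac{t\langle g,f\rangle}{\|g\|^2}\,g. \tag{8}$$

The search is finite by continuity. At a zero of $\Phi$ the method stays where it is.

**Lemma 3.1** *Suppose that $Z\neq\emptyset$. The iterates of the projection method converge to a point of $Z$, and their distance to each point of $Z$ is nonincreasing. In particular, they stay within $2\operatorname{dist}(p^0,Z)$ of the starting point $p^0$.*

**Proof.** For $z\in Z$, monotonicity gives $\langle g,p-z\rangle\ge t\langle g,f\rangle$. Hence

$$\|p^+-z\|^2\le\|p-z\|^2-\big(t\langle g,f\rangle/\|g\|\big)^2.$$

So the iterates are bounded, as are the vectors $f$ and $g$. If $\|f\|$ were bounded away from zero, uniform continuity of $\Phi$ on bounded sets would bound $t$ away from zero. Then $\|p-z\|^2$ would drop by a fixed amount at every step, which is impossible. Some accumulation point therefore lies in $Z$. The distance to that point is nonincreasing, so the whole sequence converges to it. The last assertion follows from the triangle inequality. □

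# 4 Globally and superlinearly convergent method

At each iterate $z^j$, with $\rho_j=\|\Phi(z^j)\|$, the algorithm stores two things.

The first is a *record* $(a^j_l,v^j_l)_{l=0}^N$ of the trial steps made from $z^j$ and the resulting values of $\Phi$, all divided by $\rho_j$.

The second is a run of the projection method started at $z^j$, called *run $j$*, which can be suspended after any evaluation and resumed later. We write $p^j$ for the latest iterate of run $j$ at which $\Phi$ has been evaluated. Initially $p^j=z^j$.

Let $\nu(k)$ be the exponent of $2$ in the prime factorization of $k+1$. Then $\nu(k)\le k$, and $\nu$ takes each nonnegative integer value infinitely often.

## Algorithm 1

**Step 0** Choose $z^0\in R^N$ and let $k:=0$.

**Step 1** If $\rho_k=0$, stop. Put $a^k_0:=0$ and $v^k_0:=\Phi(z^k)/\rho_k$. If $k=0$, put $(a^0_l,v^0_l):=(a^0_0,v^0_0)$ for $l=1,\dots,N$ and go to Step 3.

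**Step 2** For $l=1,\dots,N$ in turn, choose an index $j=j(k,l)<k$ that minimizes

$$\sum_{i=0}^{l-1}\big(\|a^k_i-a^j_i\|+\|v^k_i-v^j_i\|\big)+\frac{\|\Phi(p^j)\|}{\rho_j}+\frac1{j+1}, \tag{9}$$

and put

$$a^k_l:=\frac{p^j-z^j}{\rho_j},\qquad v^k_l:=\frac{\Phi(z^k+\rho_ka^k_l)}{\rho_k}. \tag{10}$$

**Step 3** Choose $l$ minimizing $\|v^k_l\|$. If

$$\|v^k_l\|\le\tfrac12\quad\text{and}\quad\rho_k\|a^k_l\|\le\sqrt{\rho_0\rho_k}, \tag{11}$$

put $z^{k+1}:=z^k+\rho_ka^k_l$. Otherwise advance run $k$ until $\|\Phi(p^k)\|\le\rho_k/2$, and put $z^{k+1}:=p^k$.

**Step 4** Advance run $\nu(k)$ by one evaluation. Let $k:=k+1$ and go to Step 1.

Step 2 looks for an earlier iterate that responded to the trials so far as $z^k$ did, and tries the step that nearly solves the problem from that iterate. Step 4 gradually improves these stored steps.

If $Z\neq\emptyset$, each iteration is finite by Lemma 3.1. An iteration in which (11) holds costs at most $N+1$ evaluations. The algorithm stops only at a KKT point, so we assume that it generates an infinite sequence.

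**Theorem 4.1** *Suppose that $Z\ne\emptyset$. Then, for every $z^0$, the sequence $\{z^k\}$ converges to a point $z^*=(x^*,y^*)\in Z$. In particular, $x^*$ solves (1).*

**Proof.** In both cases of Step 3 we have $\rho_{k+1}\le\rho_k/2$. By (11) and Lemma 3.1,

$$\|z^{k+1}-z\|\le\|z^k-z\|+2^{-k/2}\rho_0\quad\text{for all } z\in Z.$$

The added terms are summable, so $\|z^k-z\|$ converges for each $z\in Z$. The sequence is thus bounded, and since $\rho_k\to0$ it has an accumulation point $z^*\in Z$. Taking $z=z^*$ completes the proof. □

We now come to the main result.

**Theorem 4.2** *In the setting of Theorem 4.1, suppose that the data are semidifferentiable at $x^*$ and that the error bound (7) holds at $z^*$. Then (11) holds for all large $k$, so that these iterations cost at most $n+m+1$ evaluations each, and*

$$\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|}\to0.$$

*If $F$ is strongly monotone, the hypothesis (7) may be omitted.*

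**Proof.** The last sentence follows from Proposition 3.2. We prove the rest in four steps.

*(a) The rescaled quantities are bounded.* By (7) and $z^j\to z^*$, the number $B=\sup_j2\operatorname{dist}(z^j,Z)/\rho_j$ is finite. Lemma 3.1 gives $\|p^j-z^j\|\le B\rho_j$ at all times. Hence $\|a^k_l\|\le B$ and $\|z^{k+1}-z^k\|\le B\rho_k$. Summing the latter bounds gives

$$\|z^k-z^*\|\le2B\rho_k. \tag{12}$$

Put $h^k=(z^k-z^*)/\rho_k$ and $H=\Phi'(z^*;\cdot)$. By Proposition 3.1, $H$ exists and satisfies the hypotheses of Lemma 2.1. From (3) and (12),

$$\sup_{\|a\|\le B}\left\|\frac{\Phi(z^k+\rho_ka)}{\rho_k}-H(h^k+a)\right\|\to0. \tag{13}$$

In particular, the records form a bounded set.

*(b) For each $l$, the minimum of (9) tends to zero as $k\to\infty$.* Measure the distance between records by the sum in (9), extended over $i=0,\dots,N$. Fix $\epsilon>0$. By boundedness, there is a finite set $J$ of indices $j\ge1/\epsilon$ such that every record with index at least $1/\epsilon$ is within $\epsilon$ of a record with index in $J$.

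Every run is advanced infinitely often. By Lemma 3.1, from some iteration on we have $\|\Phi(p^j)\|\le\epsilon\rho_j$ for all $j\in J$. The minimum of (9) is therefore at most $3\epsilon$ for all large $k$. This proves (b), and it also shows that $j(k,l)\to\infty$.

*(c) We have $\min_l\|v^k_l\|\to0$.* Suppose not. Along some subsequence, for all $l$,

$$h^k\to h,\qquad a^k_l\to a_l,\qquad v^k_l\to v_l\ne0,\qquad h^{j(k,l)}\to g_l\quad(l\ge1).$$

Put $g_0=0$, and recall that $a_0=0$. Applying (13) at the index $k$ gives $H(h+a_i)=v_i$ for $i=0,\dots,N$.

Next apply (13) at the index $j=j(k,l)$. By (b), we have $a^j_i\to a_i$ and $v^j_i\to v_i$ for $i<l$. When $j$ is chosen we have $p^j=z^j+\rho_ja^k_l$, and $\Phi(p^j)/\rho_j\to0$ by (b). It follows that

$$H(g_l+a_i)=v_i\quad(i<l),\qquad H(g_l+a_l)=0. \tag{14}$$

These relations also hold for $l=0$, since $H(0)=0$.

Define

$$K_l=\{g\in R^N\mid H(g+a_i)=v_i\text{ for all } i<l\},\qquad l=0,\dots,N+1.$$

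These sets are nested, they all contain $h$, and $K_0=R^N$. Let $0\le l\le N$. By (14), $g_l\in K_l$ and $g_l+a_l$ is a zero of $H$. On the other hand, $K_{l+1}+a_l\subset H^{-1}(v_l)$ with $v_l\ne0$. Lemma 2.1 shows that $g_l$ is not in the affine hull of $K_{l+1}$.

The dimension of the affine hull thus drops at each of the $N+1$ steps from $K_0$ to $K_{N+1}$. This is impossible because $K_{N+1}\ne\emptyset$.

*(d) Conclusion.* By (c), the bound $\|a^k_l\|\le B$ and $\rho_k\to0$, the test (11) holds for all large $k$, and $\rho_{k+1}/\rho_k\to0$. Semidifferentiability gives $\rho_k\le C\|z^k-z^*\|$. With (12) we obtain

$$\|z^{k+1}-z^*\|\le2B\rho_{k+1}=o(\|z^k-z^*\|).\qquad\square$$

# 5 The strongly monotone case

In this section $F$ is strongly monotone with modulus $\mu$, Slater's condition holds, and $x^*$ is the solution of (1). We show that one trial per iteration is then enough, and that the superlinear rate holds for the primal iterates themselves.

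We use the quadratic program that underlies the merit function of Taji and Fukushima [20, 21]:

$$\text{minimize}_d\quad\tfrac12\|d\|^2+\langle F(x),d\rangle\qquad\text{subject to}\quad c(x)+\nabla c(x)^Td\le0. \tag{15}$$

By convexity, $s-x$ is feasible in (15) for every $s\in S$. Let $d(x)$ be the solution, and put $r(x)=\|d(x)\|$. Let $\Lambda(x)$ be the nonempty set of multipliers, that is, of vectors $\lambda\ge0$ with

$$F(x)+d(x)+\nabla c(x)\lambda=0,\qquad\langle\lambda,c(x)+\nabla c(x)^Td(x)\rangle=0. \tag{16}$$

Comparison with (4) shows that $r(x)=0$ exactly when $x=x^*$.

**Lemma 5.1** *The mapping $d$ is continuous, and the sets $\Lambda(x)$ are uniformly bounded when $x$ ranges over a bounded set. If $r(x^k)\to0$, then $x^k\to x^*$.*

**Proof.** Write $d=d(x)$ and $w=F(x)+d$. Since $d$ is the projection of $-F(x)$ onto the feasible set of (15), we have $\|w\|\le\|F(x)+\hat x-x\|$. By convexity and (16),

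$$-\langle\lambda,c(\hat x)\rangle\le-\langle\lambda,c(x)+\nabla c(x)^T(\hat x-x)\rangle=\langle w,\hat x-x-d\rangle.$$

So $d$ and $\lambda$ are bounded on bounded sets. The optimality conditions of (15) are preserved under limits and determine $d$ uniquely, so $d$ is continuous.

The set $S$ contains a ball of some radius $\delta>0$ around $\hat x$, and $\langle w,s-x-d\rangle\ge0$ for all $s\in S$. Therefore $\delta\|w\|\le\langle w,\hat x-x-d\rangle$. If $\|d\|\le\delta$, this gives $\langle w,x-\hat x\rangle\le0$, and strong monotonicity yields $\mu\|x-\hat x\|\le\|F(\hat x)\|+\delta$. A sequence with $r(x^k)\to0$ is thus bounded, and by continuity its only accumulation point is $x^*$. □

For $x\ne x^*$ and $\lambda\in\Lambda(x)$, define

$$\sigma(x,\lambda)=\left(\frac{d(x)}{r(x)},\ \lambda,\ \operatorname{sgn}\lambda\right)\in R^{D},\qquad h(x)=\frac{x-x^*}{r(x)},$$

where $D=n+2m$ and $\operatorname{sgn}\lambda\in\{0,1\}^m$ indicates the support of $\lambda$. The next lemma says that the computable vector $\sigma$ asymptotically determines the unknown vector $h$.

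When the data are semidifferentiable at $x^*$, we fix a nondecreasing function $\omega$, with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\downarrow0$, such that the remainders in (3) for $F$ and the $\nabla c_i$ at $x^*+e$ are at most $\|e\|\,\omega(\|e\|)$ for small $e$.

**Lemma 5.2** *Let the data be semidifferentiable at $x^*$. For all $x$ near $x^*$,*

$$C^{-1}\|x-x^*\|\le r(x)\le C\|x-x^*\|. \tag{17}$$

*If $x,x'\ne x^*$ are near $x^*$, and $\sigma=\sigma(x,\lambda)$ and $\sigma'=\sigma(x',\lambda')$ satisfy $\|\sigma-\sigma'\|<1$, then*

$$\|h(x)-h(x')\|^2\le C\big(\|\sigma-\sigma'\|+\omega(\|x-x^*\|)+\omega(\|x'-x^*\|)\big). \tag{18}$$

**Proof.** Let $x\neq x^*$. Put $e=x-x^*$, $d=d(x)$ and $\omega=\omega(\|e\|)$, and let $I$ be the support of $\lambda\in\Lambda(x)$.

There are finitely many index sets. So if $x$ is close enough to $x^*$, the set $I$ occurs as the support of multipliers along some sequence of points tending to $x^*$. Passing to the limit in (16) along a subsequence, with the help of Lemma 5.1, shows that $c_i(x^*)=0$ for $i\in I$ and that $\Pi_IF(x^*)=0$.

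The mapping

$$M_\lambda(v)=F'(x^*;v)+\sum_{i=1}^m\lambda_i(\nabla c_i)'(x^*;v)$$

is positively homogeneous and strongly monotone with modulus $\mu$, and $\|M_\lambda(v)\|\le C\|v\|$. Apply $\Pi_I$ to the first equation in (16). Also expand the equations $c_i(x)+\langle\nabla c_i(x),d\rangle=0$, $i\in I$, around $x^*$ and use (5). This gives

$$\|\Pi_I(M_\lambda(e)+d)\|\le C\omega\|e\|,\qquad\|(\mathrm{Id}-\Pi_I)(e+d)\|\le C\omega(\|e\|+\|d\|). \tag{19}$$

Consequently,

$$\mu\|e\|^2+\|d\|^2-C\|e\|\|d\|\le\langle M_\lambda(e)+d,e+d\rangle\le C\omega(\|e\|+\|d\|)^2.$$

For small $\omega$ this implies $\|e\|^2+\|d\|^2\le C\|e\|\|d\|$, which proves (17).

For (18), note that $\lambda$ and $\lambda'$ have the same support $I$. Let $\tau$ be the expression in parentheses in (18), and write $h=h(x)$, $h'=h(x')$ and $W=M_\lambda(h)-M_\lambda(h')$. These three vectors are bounded by (17).

Divide the relations (19) for $x$ and $x'$ by $r(x)$ and $r(x')$, respectively, and compare them. Since $\|M_\lambda(h')-M_{\lambda'}(h')\|\le C\|\lambda-\lambda'\|$, we obtain $\|\Pi_IW\|\le C\tau$ and $\|(\mathrm{Id}-\Pi_I)(h-h')\|\le C\tau$. Therefore

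$$\mu\|h-h'\|^2\le\langle\Pi_IW,h-h'\rangle+\langle W,(\mathrm{Id}-\Pi_I)(h-h')\rangle\le C\tau.\qquad\square$$

## Algorithm 2

**Step 0** Choose $x^0\in R^n$ and let $k:=0$.

**Step 1** Obtain $r_k:=r(x^k)$ and some $\lambda^k\in\Lambda(x^k)$ from (15). If $r_k=0$, stop. Put $\sigma^k:=\sigma(x^k,\lambda^k)$. If $k=0$, go to Step 3.

**Step 2** Choose an index $j=j(k)$ that attains

$$\eta_k:=\min_{0\le j<k}\left\{\|\sigma^k-\sigma^j\|+\frac1{j+1}\right\},$$

and form the secant point

$$\bar x^k:=x^k+\frac{r_k}{r_j-r_k}(x^k-x^j). \tag{20}$$

If $r(\bar x^k)\le r_k/2$, put $x^{k+1}:=\bar x^k$, let $k:=k+1$ and go to Step 1.

**Step 3** Run the projection method (8) from $(x^k,\lambda^k)$ until it reaches a point $(x,y)$ with $r(x)\le r_k/2$. Put $x^{k+1}:=x$, let $k:=k+1$ and go to Step 1.

Step 3 is finite by Lemmas 3.1 and 5.1, and $r_j\ge2r_k$ in (20). For $k\ge1$, the program needed in Step 1 has already been solved. An iteration that accepts $\bar x^k$ therefore costs one evaluation and one quadratic program. We again assume that the algorithm does not stop.

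**Theorem 5.1** *Let $F$ be continuous and strongly monotone, and let Slater's condition hold. For every $x^0$, the iterates of Algorithm 2 have the following properties.*

*(a) They converge to $x^*$.*

*(b) If the data are semidifferentiable at $x^*$, then $x^{k+1}=\bar x^k$ for all large $k$, and $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to0$.*

*(c) If, in addition, the remainders in (3) for $F$ and the $\nabla c_i$ at $x^*$ are $O(\|h\|^{1+\alpha})$ for some $\alpha\in(0,1]$, then*

$$\|x^k-x^*\|\le(C/k)^{k/(2n+4m)}\quad\text{for all } k\ge1.$$

*In this case $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations and quadratic programs suffice to reach $\|x^k-x^*\|\le\varepsilon$, as $\varepsilon\to0$.*

**Proof.** Part (a) follows from $r_k\le2^{-k}r_0$ and Lemma 5.1. That lemma also shows that $\{\sigma^k\}$ is bounded, and hence so is $\{\eta_k\}$.

Fix $t>0$. If $2/t\le j<k$ and $\eta_k>t$, then $\|\sigma^k-\sigma^j\|>t/2$. Thus the vectors $\sigma^k$ with $k\ge2/t$ and $\eta_k>t$ are pairwise more than $t/2$ apart. Comparing volumes in $R^D$ gives

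$$\#\{k\mid\eta_k>t\}\le Ct^{-D}. \tag{21}$$

In particular, $\eta_k\to0$ and $j(k)\to\infty$.

With $j=j(k)$, formula (20) can be written as

$$\bar x^k-x^*=\frac{r_jr_k}{r_j-r_k}\big(h(x^k)-h(x^j)\big).$$

The scalar factor is at most $2r_k$. Under the hypothesis of (b), Lemma 5.2 gives, for large $k$,

$$r(\bar x^k)\le C\|\bar x^k-x^*\|\le C\big(\eta_k+\omega(C2^{-j})\big)^{1/2}r_k. \tag{22}$$

Hence $r(\bar x^k)/r_k\to0$. The secant point is eventually always accepted, and (17) gives (b).

In case (c) we may take $\omega(t)=Ct^\alpha$ for small $t$. Then $\omega(C2^{-j})\le C/(j+1)\le C\eta_k$, and (22) gives $r_{k+1}\le C\eta_k^{1/2}r_k$ for all $k\ge k_0$, with some $k_0$. By (21), the $i$th largest of the numbers $\eta_k$ is at most $(C/i)^{1/D}$. Therefore

$$r_{k_0+l}\le C^l(l!)^{-1/(2D)}r_{k_0}.$$

Together with (17) and $l!\ge(l/e)^l$, this proves the error estimate. The count follows because Step 3 is executed only finitely often. □

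**Remark 5.1** Since (22) holds however the earlier iterates were obtained, provided that $r$ is at least halved each time, one may replace $x^{k+1}$ by any point with a smaller value of $r$ without losing the rates. For smooth data, the Newton point of [20] is a natural additional candidate.

**Example 5.1** Let $f(t)=3t+|t|+\int_0^t\sin(1/s)\,ds$, and in $R^2$ take

$$F(x)=(f(x_1),\,x_2-1),\qquad c(x)=\big(x_2+x_1^2,\ \ x_2+2\max(0,x_1)^2,\ \ x_1\big).$$

Here $1\le f'(t)\le5$ for $t\ne0$, and integration by parts gives $f(t)=3t+|t|+O(t^2)$. Slater's condition holds at $(-1,-2)$, the solution is $x^*=0$, and all parts of Theorem 5.1 apply.

The multipliers are the vectors $y\geq0$ with $y_1+y_2=1$ and $y_3=0$, so linear independence and strict complementarity both fail. Moreover, $F$ is neither differentiable nor semismooth at $x^*$, the latter because $f(t)-tf'(t)=-t\sin(1/t)+O(t^2)$ is not $o(|t|)$.

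# 6 Lower bounds

In this section $m=1$ and $c_1\equiv-1$, so that (1) is the equation $F(x)=0$. A *deterministic method* chooses points $x^1,x^2,\dots$, each as a function of the values and Jacobians of $F$ at the earlier points. Any approximate solution that it reports counts as one of these points. The mappings constructed below are differentiable at every point the method chooses. We use the resisting oracle technique of [14].

The first result, a variant of the classical bisection argument, shows that neither local hypothesis of Theorem 4.2 is sufficient alone.

**Proposition 6.1** *Let $n=1$. For every deterministic method, each of the following classes contains an $F$ with a unique zero $x^*$ such that $|x^k-x^*|\ge8^{-k}$ for all $k$:*

*(a) the Lipschitz, strongly monotone functions, for which (7) holds;*

*(b) the continuous monotone functions that are differentiable at their zero.*

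**Proof.** Put $\delta_k=8^{-k}$, $a_0=0$ and $G_0\equiv0$. We construct smooth functions $G_k$ with $|G_k'|\le3/4$ and $G_k\equiv a_k$ on $J_k=[a_k-\delta_k,a_k+\delta_k]$.

Given $x^k$, choose $a_k=a_{k-1}\pm2\delta_k$ so that $|x^k-a_k|\ge2\delta_k$. Put $G_k=G_{k-1}+(a_k-a_{k-1})\varphi_k$, where $\varphi_k$ is smooth, is supported in $J_{k-1}$, equals $1$ on the middle half of $J_{k-1}$, and satisfies $|\varphi_k'|\le3/\delta_{k-1}$. Answer the query according to $x-G_k(x)$.

The intervals are nested, all later changes take place in $J_k$, and $x^k\notin J_k$. So $F(x)=x-\lim_kG_k(x)$ is consistent with all answers. It belongs to class (a), and its zero is the common point of the $J_k$. This proves (a).

For (b), note that the value and derivative of the cube $F(x)^3$ are determined by those of $F$. A method applied to $F^3$ is thus a method for $F$. Take $F$ from (a) for that method. Then $F^3$ is monotone and has derivative $0$ at its zero. □

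The second result shows that $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations can be necessary under the hypotheses of Theorem 5.1(c).

**Theorem 6.1** *Let $n=2$. For every deterministic method there is a Lipschitz, strongly monotone $F$ with zero $x^*$, semidifferentiable at $x^*$ with remainder $O(\|h\|^2)$, such that*

$$\|x^k-x^*\|\ge\tfrac12\,32^{-k}(k!)^{-4}\quad\text{for all } k\ge1.$$

**Proof.** Put $\epsilon_k=1/(8k^2)$ and $\Delta_k=32^{-k}(k!)^{-4}$. Then $\sum\epsilon_k<1/4$ and $\prod(1+\epsilon_k)^2<2$. Let $A_k$ be the union of the points $x^1,\dots,x^k$ and of all lines through two distinct ones among them.

Starting from $a_0=0$ and $G_0=\bar G_0\equiv0$, we construct points $a_k$ and mappings $G_k,\bar G_k$ once $x^k$ is known. The answer to the query $x^k$ is the value $x^k-G_k(x^k)$ and the Jacobian $\mathrm{Id}$.

*Moving the zero.* Consider the disc of radius $R=\epsilon_k\Delta_{k-1}/2$ around $a_{k-1}$. The set $A_k$ is covered by at most $k^2$ lines. The part of the disc within $\Delta_k$ of these lines has area at most $4k^2R\Delta_k=2R^2<\pi R^2$. So the disc contains a point $a_k$ with $\operatorname{dist}(a_k,A_k)\ge\Delta_k$. For $k\ge2$, we also have $\operatorname{dist}(a_k,A_{k-1})\ge\Delta_{k-1}-R\ge\Delta_{k-1}/2$.

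*Preserving the answers.* Put $\ell_1\equiv0$ and, for $k\ge2$,

$$\ell_k(h)=\min_{i<k}\ \inf_{t\ge0}\left\{t+\frac2{\Delta_{k-1}}\|h-t(x^i-a_k)\|\right\}.$$

This function is positively homogeneous and $(2/\Delta_{k-1})$-Lipschitz. Moreover, $\ell_k(x^j-a_k)=1$ for $j<k$. Indeed, $i=j$ and $t=1$ give the value $1$, and $t\geq1$ cannot give less. For $t<1$, the point $(x^j-tx^i)/(1-t)$ lies in $A_{k-1}$, so the norm is at least $(1-t)\Delta_{k-1}/2$.

It follows that

$$q_k(x)=\big(1-\ell_k(x-a_k)\big)(a_k-a_{k-1})$$

is $\epsilon_k$-Lipschitz and vanishes at $x^1,\dots,x^{k-1}$, and that $a_k-q_k(a_k)=a_{k-1}$.

Next take disjoint discs of a small radius $s$ around the distinct points among $x^1,\dots,x^k$. Let $\pi_k$ be the identity outside these discs. Inside each disc, let it move a point at distance $t$ from the center radially to distance $\max(0,(1+\epsilon_k)t-\epsilon_ks)$. Then $\pi_k$ is $(1+\epsilon_k)$-Lipschitz and equals $x^i$ near $x^i$ for $i\le k$. Since $a_k$ is not a center, we can take $s$ so small that $\|\pi_k(x)-x\|\le\epsilon_k\|x-a_k\|^2$ for all $x$. Define

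$$U_k=G_{k-1}\circ(\mathrm{Id}-q_k)+q_k,\qquad G_k=U_k\circ\pi_k,\qquad\bar G_k=\bar G_{k-1}\circ(\mathrm{Id}-q_k)+q_k.$$

Then $G_k(x^i)=G_{k-1}(x^i)$ for $i<k$, and $G_k$ is constant near each of $x^1,\dots,x^k$.

With $b=a_k-a_{k-1}$ we have

$$\bar G_k(a_k+h)-a_k=\bar G_{k-1}\big(a_{k-1}+h+\ell_k(h)b\big)-a_{k-1}-\ell_k(h)b.$$

By induction, the left-hand side is positively homogeneous in $h$.

*Estimates.* Define $L_0=0$ and

$$L_k=(1+\epsilon_k)^2(L_{k-1}+\epsilon_k), \tag{23}$$

so that $L_k<1/2$. By induction, $G_k$ and $\bar G_k$ are $L_k$-Lipschitz, and $U_k$ is $1$-Lipschitz. Hence

$$\|G_k(x)-\bar G_k(x)\|\le\|\pi_k(x)-x\|+\|(G_{k-1}-\bar G_{k-1})(x-q_k(x))\|.$$

Since $\|x-q_k(x)-a_{k-1}\|\le(1+\epsilon_k)\|x-a_k\|$, another induction gives

$$\|G_k(x)-\bar G_k(x)\|\le L_k\|x-a_k\|^2. \tag{24}$$

*The limit.* The points $a_k$ converge to some $x^*$ with $\|x^*-a_k\|\le\Delta_k/8$. Thus $\|x^k-x^*\|\ge\Delta_k/2$.

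Both $\|G_k(x)-G_{k-1}(x)\|$ and $\|\bar G_k(x)-\bar G_{k-1}(x)\|$ are at most $\|\pi_k(x)-x\|+2\|q_k(x)\|$, which is $O(\epsilon_k)$ on bounded sets. So the two sequences converge to $\frac12$-Lipschitz mappings $G$ and $\bar G$.

The mapping $F=\mathrm{Id}-G$ is Lipschitz and strongly monotone. The mapping $H(h)=x^*+h-\bar G(x^*+h)$ is continuous and positively homogeneous, and (24) gives $\|F(x^*+h)-H(h)\|\le\frac12\|h\|^2$. In particular, $F(x^*)=0$.

The values of $F$ agree with the answers, so it remains to check the Jacobians. Fix $i\le K$, and let $G_K$ be constant on the disc of radius $\gamma>0$ around $x^i$. For $k>K$, both $\pi_k$ and $\mathrm{Id}-q_k$ fix $x^i$ and are $(1+\epsilon_k)$-Lipschitz. On the disc of radius $\gamma\prod_{K<l\le k}(1+\epsilon_l)^{-2}$ around $x^i$, the mapping $G_k$ therefore has the Lipschitz constant given by (23) restarted from $0$ at the index $K$.

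Hence $G$ is Lipschitz with constant $2\sum_{l>K}\epsilon_l$ on the disc of radius $\gamma/2$ around $x^i$. As $K$ is arbitrary, $G$ is differentiable at $x^i$ with derivative $0$. The Jacobian of $F$ at $x^i$ is thus $\mathrm{Id}$, as answered. □

# 7 Concluding remarks

For monotone problems with a KKT point, we have obtained global convergence, and a superlinear rate under an error bound and semidifferentiability at the limit. Neither method needs a problem constant, a Jacobian of $F$ or a Hessian of a constraint.

When $F=\nabla\varphi$ for a convex $C^1$ function $\varphi$, the results apply to the minimization of $\varphi$ over $S$. Both algorithms then use first derivatives only. For strongly convex $\varphi$ under Slater's condition, Algorithm 2 is a successive quadratic programming method whose matrix is always the identity. Its superlinear rate for semidifferentiable gradients comes entirely from the choice of the earlier iterate in (20).

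The results are asymptotic and assume exact arithmetic. Storage and the cost of searching the stored iterates grow linearly with the iteration number. In high dimension the fast phase may begin late, and we do not claim that the methods compete with Newton's method on smooth problems. Theorem 6.1 matches Theorem 5.1(c) in the dependence on $\varepsilon$ only. The best dependence on $n$ and $m$, and an explicit rate for Algorithm 1, remain open.
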